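\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\DD{\mathcal{D}}
\def\QQ{\mathcal{Q}}
\def\PP{\mathbb{P}}

\title[No need to lie!]{No need to lie!\\ Truthful cake cutting can be fair to almost everybody.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study deterministic truthful mechanisms which receive the measures of $n$ players and allocate the whole cake. For two players such a mechanism cannot be proportional. We show that with many players it can be fair to almost all of them.

Call a division \emph{perfect for a player} if this player values each of the $n$ pieces at exactly $1/n$. For piecewise constant densities with rational breakpoints, we give a truthful mechanism which is perfect for all but at most three players when $n\geq 15$. We give another one, with at most two exceptions, when $n\geq 4$ is a power of two. No truthful mechanism on this class can replace two by one. In our mechanisms the piece of a player does not depend on his or her own report. Among mechanisms with this property, three is optimal for odd $n\geq 15$.

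For arbitrary densities, $n\geq 15$ and $\varepsilon>0$, we give a truthful mechanism in which all but at most three players receive at least $1/n$ and value every piece within $\varepsilon$ of $1/n$. In all these results the exceptional players may receive a worthless piece.
\end{abstract}

\maketitle

\section*{Introduction}
The cake cutting problem, posed by Steinhaus \cite{Steinhaus}, asks how to share a divisible good among players with different tastes. The cake is $X=[0,1]$, and the taste of the $i$-th player is a non-atomic probability measure $\mu_i$. A \emph{piece} is a finite union of intervals, and finite sets of points are ignored. A \emph{division} is a partition $X=X_1\sqcup\dots\sqcup X_n$ into pieces, where $X_i$ goes to the $i$-th player. It is \emph{proportional} if $\mu_i(X_i)\geq 1/n$ for all $i$, and \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$.

Following Manabe and Okamoto \cite{MO}, Ch\`eze \cite{Cheze} asks that the procedure be fair as well. An algorithm is \emph{symmetric} if the value obtained by a player does not depend on the order of the players. It is \emph{aristotelian} if players with the same measure obtain the same value. Ch\`eze constructs symmetric envy-free algorithms, and efficient symmetric or aristotelian proportional ones, in the Robertson--Webb query model. He requires them to be deterministic, so that nobody can blame bad luck.

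In these symmetric algorithms nothing is gained by changing one's place. However, something can be gained by changing one's answers. Here we ask how much of this equality of treatment survives, still without randomness, if lying must be useless too.

\begin{Def}
Let $\DD$ be a class of non-atomic probability measures. A \emph{mechanism} on $\DD$ maps each list of reports $(\mu_1,\dots,\mu_n)\in\DD^n$ to a division. It is \emph{truthful} if, whatever the others report, no player can increase the true value of his or her piece by a false report. It is \emph{impartial} if, for all $i$, the piece $X_i$ does not depend on the $i$-th report.
\end{Def}

Thus our mechanisms are deterministic and allocate the whole cake. An impartial mechanism is truthful.

With randomness there is a simple solution, see \cite{MT,CLPP}: cut the cake into $n$ pieces worth $1/n$ to everybody and distribute them by lot. This is truthful in expectation. Without randomness, truthful envy-free mechanisms are known for special preferences, such as piecewise uniform densities with free disposal \cite{CLPP}, or monotone piecewise constant densities \cite{BST}. For general piecewise constant densities the literature gives impossibility theorems, see e.g.\ \cite{AY,ML,BCHTW}. Br\^anzei and Miltersen \cite{BM} proved that a deterministic truthful Robertson--Webb protocol has to leave some player with nothing. For two players, Bei, Huzhang and Suksompong \cite{BHS} proved that no mechanism is truthful, envy-free and symmetric. Then Bu, Song and Tao \cite{BST} answered a question of \cite{CLPP} by proving that, for two players, no mechanism is truthful and proportional.

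These theorems say that somebody is treated unfairly. They do not say how many players are. We know of no earlier truthful mechanism which guarantees a proportional share to even a fixed positive fraction of the players, for piecewise constant densities. We are going to reach all the players but three, with the following strong notion of fairness.

\begin{Def}
A division is \emph{perfect for the $i$-th player} if $\mu_i(X_j)=1/n$ for all $j$. It is \emph{$\varepsilon$-perfect} for this player if $|\mu_i(X_j)-1/n|\leq\varepsilon$ for all $j$.
\end{Def}

A player for whom the division is perfect gets a proportional share, envies nobody, and gets the same value as every other such player.

A class $\DD$ is \emph{countably spanned} if its members are finite linear combinations of a fixed sequence of non-atomic probability measures. The main example is the class $\QQ$ of measures whose density is piecewise constant with rational breakpoints. The heights are arbitrary, and there is no bound on the number of breakpoints or on their denominators. Piecewise polynomial densities with rational breakpoints give another example. The impossibility proof of \cite{BST} only uses breakpoints which are cuts made by the mechanism. So it applies to mechanisms on $\QQ$ with rational cuts.

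\begin{Thm}\label{thm:main}
Let $\DD$ be a countably spanned class, for example $\DD=\QQ$.
\begin{enumerate}
\item If $n\geq 15$, there is an impartial mechanism on $\DD$ whose division is always perfect for all but at most three players.
\item If $n\geq 4$ is a power of two, there is an impartial mechanism on $\DD$ whose division is always perfect for all but at most two players. Moreover $\mu_i(X_j)\leq 2/n$ for all $i\neq j$, without exception.
\end{enumerate}
\end{Thm}

The players who receive this guarantee are determined by their measures and not by their places. For them the mechanisms are therefore symmetric and aristotelian, see Remark~\ref{rem:sym}. For arbitrary densities we obtain the following.

\begin{Thm}\label{thm:dens}
Let $\varepsilon>0$ and let $\DD$ be the class of all probability measures on $X$ having a density.
\begin{enumerate}
\item If $n\geq 15$, there is an impartial mechanism on $\DD$ such that, for all but at most three players $i$, we have $\mu_i(X_i)\geq 1/n$ and the division is $\varepsilon$-perfect for $i$.
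\item If $n\geq4$ is a power of two, there is an impartial mechanism on $\DD$ whose division is always $\varepsilon$-perfect for all but at most two players.
\end{enumerate}
\end{Thm}

The numbers two and three come from the problem itself.

\begin{Thm}\label{thm:lower}
Consider a mechanism for $n\geq2$ players on a class containing $\QQ$.
\begin{enumerate}
\item If it is truthful, then for some reports at least two players get a value different from $1/n$.
\item If it is impartial and $n$ is odd, then for some reports there are at least three players for whom the division is not perfect.
\item If it is impartial and $n\geq3$, then for some reports at least two players get the value $0$.
\item If it is impartial, then it is not aristotelian.
\end{enumerate}
\end{Thm}

Hence, on $\QQ$, the largest number of players to whom a truthful mechanism can guarantee a perfect division is exactly $n-2$ when $n\geq 4$ is a power of two. It is $n-2$ or $n-3$ for every $n\geq15$.

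The idea is to replace the lottery of \cite{MT,CLPP} by the position of a point in the cake. A report only selects a pattern of strips, finer than the reported measure. For a player with a coarser measure, this pattern behaves exactly like a fair die. At each point of the cake the dice elect an owner, and no player has any influence on his or her own election.

Several ingredients have a history. Impartial rules were studied for sharing money in \cite{CMT} and for electing a winner in \cite{AFPT,HM}. The reports of the other players were used in place of coins, through a hat guessing game, to derandomize auctions in \cite{Aggarwal}. Ordering the possible inputs so that only a few players can be wrong is a classical device in infinite hat problems, see \cite{HT}. The election rule of Section~\ref{sec:two} comes from cutting the Desarguesian spread by an affine hyperplane. Such partitions of affine spaces are studied in \cite{BFIK}.

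\subsection*{Structure of the paper}
Section~\ref{sec:signals} constructs the patterns. Section~\ref{sec:two} gives the mechanism for powers of two, which is a single formula. Section~\ref{sec:three} treats every $n\geq15$, and then arbitrary densities. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:conclusion} lists some questions.

\section{Dice hidden in the cake}\label{sec:signals}
\subsection{The level of a measure}
Let $\DD$ be countably spanned. We fix vector spaces $W_1\subset W_2\subset\cdots$ whose union contains $\DD$, each spanned by finitely many non-atomic probability measures.

\begin{Def}
The \emph{level} of $\mu\in\DD$ is the least $\ell$ such that $\mu\in W_\ell$. We write $\ell_i$ for the level of $\mu_i$. The $i$-th player is \emph{$k$-covered} if at least $k$ other players have level at least $\ell_i$.
\end{Def}

\begin{Lem}\label{lem:covered}
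At most $k$ players are not $k$-covered.
\end{Lem}
\begin{proof}
Among any $k+1$ players, one of lowest level is $k$-covered.
\end{proof}

We use Alon's theorem \cite{Alon}: given finitely many non-atomic probability measures on an interval and an integer $q\geq1$, the interval can be partitioned into $q$ finite unions of intervals, each of measure $1/q$ for all the given measures.

\begin{Lem}\label{lem:split}
Let $Y$ be a piece and let $\ell,q\geq1$. Then $Y$ can be partitioned into $q$ pieces, each of measure $\mu(Y)/q$ for all $\mu\in W_\ell$. In particular, for every rational $u\in[0,1]$ there is a piece $Y'\subset Y$ with $\mu(Y')=u\mu(Y)$ for all $\mu\in W_\ell$.
\end{Lem}
\begin{proof}
On each interval of $Y$, apply Alon's theorem to the generators of $W_\ell$ which do not vanish on it, after normalization. The result extends to $W_\ell$ by linearity.
\end{proof}

\subsection{Signals}
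Let $\Sigma_1,\dots,\Sigma_m$ be nonempty finite sets and let $\Sigma=\Sigma_1\times\dots\times\Sigma_m$. We construct step functions
$$s^\ell=(s^\ell_1,\dots,s^\ell_m):X\longrightarrow\Sigma,\qquad \ell=1,2,\dots$$
Start with the partition $\mathcal P_0=\{X\}$. Given $\mathcal P_{\ell-1}$, split each of its cells into $|\Sigma|$ pieces of equal measure for $W_\ell$, by Lemma~\ref{lem:split}. Label these pieces by the elements of $\Sigma$. The new pieces form $\mathcal P_\ell$, and $s^\ell(x)$ is the label of the one containing $x$. This construction is made once and for all, before any report is received.

\begin{Lem}\label{lem:dice}
Let $\mu\in\DD$ have level at most $t$. On the probability space $(X,\mu)$, the variables $s^\ell_j$, for $\ell\geq t$ and $1\leq j\leq m$, are uniform and mutually independent. Together they are independent of $(s^1,\dots,s^{t-1})$.
\end{Lem}
\begin{proof}
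The cells of $\mathcal P_{\ell-1}$ are the level sets of $(s^1,\dots,s^{\ell-1})$. For $\ell\geq t$ we have $\mu\in W_\ell$. So $s^\ell$ is uniform on the product $\Sigma$, conditionally on $(s^1,\dots,s^{\ell-1})$.
\end{proof}

Given the reports, the \emph{signal} of the $j$-th player is the function $s_j=s_j^{\ell_j}$. It depends only on the report of this player. Probabilities will only be a way of computing values: nothing is drawn at random.

\begin{Rem}
For $\QQ$ the construction is explicit. Identify $\Sigma$ with $\{0,\dots,q-1\}$ and set $D_\ell=q^{\ell-1}\ell!$. Let $W_\ell$ be spanned by the uniform measures on the intervals $[k/D_\ell,(k+1)/D_\ell]$. Then we can take $s^\ell(x)=\lfloor qD_\ell x\rfloor \bmod q$. A player only has to announce a grid, and his or her signal is read from the next digit of $x$.
\end{Rem}

\section{A truthful mechanism with two exceptions}\label{sec:two}
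In this section $n\geq4$ is a power of two. We name the players by the elements of the field $\mathbb F_n$. Let $\varphi:\mathbb F_n\to\mathbb F_2$ be a nonzero $\mathbb F_2$-linear form, let $H$ be its kernel, and fix $e\notin H$. We use Section~\ref{sec:signals} with $m=n$ and $\Sigma_j=H$ for all $j$.

\medskip
\noindent\texttt{AllButTwo}\\
\textsf{Inputs:} $(\mu_j)_{j\in\mathbb F_n}\in\DD^n$.\\
\textsf{Output:} A division of $X$.
\begin{enumerate}
\item Compute the level $\ell_j$ and the signal $s_j$ of each player.
\item Give each point $x$ to the player
$$\frac{\sum_j j\,s_j(x)}{e+\sum_j s_j(x)}\in\mathbb F_n.$$
\end{enumerate}

The denominator belongs to $e+H$, so it is never zero.

\begin{Lem}\label{lem:hyper}
If $u$ and $v$ are distinct nonzero elements of $\mathbb F_n$, then $uH+vH=\mathbb F_n$.
\end{Lem}
\begin{proof}
The hyperplanes $uH$ and $vH$ are the kernels of $y\mapsto\varphi(y/u)$ and $y\mapsto\varphi(y/v)$. Two linear forms over $\mathbb F_2$ with the same kernel are equal. So $uH=vH$ would give $\varphi\big(y(u^{-1}+v^{-1})\big)=0$ for all $y$, which is false. Two distinct hyperplanes span the whole space.
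\end{proof}

\begin{Prop}\label{prop:two}
The mechanism \texttt{AllButTwo} is impartial. Its division is perfect for every $2$-covered player, and $\mu_a(X_i)\leq2/n$ for all $a\neq i$.
\end{Prop}
\begin{proof}
Clearing the denominator, and using $i+i=0$, we get
\begin{equation}\label{eq:piece}
X_i=\Big\{x\ \Big|\ \sum_{j\neq i}(i+j)\,s_j(x)=i\,e\Big\}.
\end{equation}
The signal $s_i$ does not appear, so the mechanism is impartial.

Fix a player $a$, work on $(X,\mu_a)$, and set $T=\{j\mid \ell_j\geq\ell_a\}$. By Lemma~\ref{lem:dice}, the signals $s_j$ with $j\in T$ are uniform, independent, and independent of the other signals.

Let $i\neq a$. We have $a\in T$. Once the other signals are fixed, at most one of the $n/2$ values of $s_a$ satisfies the equation in \eqref{eq:piece}. Thus $\mu_a(X_i)\leq2/n$.

Now suppose that $a$ is $2$-covered, so that $|T|\geq3$. For any $i$, choose distinct $b,c\in T\setminus\{i\}$. By Lemma~\ref{lem:hyper}, the linear map $(s_b,s_c)\mapsto(i+b)s_b+(i+c)s_c$ from $H^2$ to $\mathbb F_n$ is onto. Its value is therefore uniform and independent of the other signals. This gives $\mu_a(X_i)=1/n$.
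\end{proof}

With Lemma~\ref{lem:covered}, this proves the second part of Theorem~\ref{thm:main}.

\section{A truthful mechanism with three exceptions}\label{sec:three}
For general $n$ there is no suitable field, and we use the order of the levels instead. At each point of the cake, the two players of highest level nominate an owner among the others. These two players must also keep the pieces that they would have received with a low report. We arrange that this costs the others very little. The $n$-th player takes no part in the nomination and receives what is left.

In this section $n\geq15$, and we set
$$m=n-1,\qquad d=n-3,\qquad r=\lfloor d/2\rfloor\geq6 .$$
The players $1,\dots,m$ are called \emph{active}.

\subsection{A nomination rule}
The set $\Sigma_a$ of signals of an active player $a$ consists of the pairs $(\pi_a,\tau_a)$, where $\tau_a\in\mathbb Z/m!\,\mathbb Z$ and
$$\pi_a:\{1,\dots,m\}\setminus\{a\}\longrightarrow\mathbb Z/(m-1)\mathbb Z$$
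is a bijection. We think of $\pi_a$ as a seating of the other active players at a round table. We write $i\to_a j$ if $\pi_a(j)-\pi_a(i)\in\{1,\dots,r\}$, that is, if $i$ has one of the $r$ seats just before $j$. Since $2r<m-1$, we never have both $i\to_a j$ and $j\to_a i$. Let $N_a(j)=\{i\mid i\to_a j\}$.

For distinct active players $a,b$, consider
$$A=N_a(b)\cap N_b(a)\subset\{1,\dots,m\}\setminus\{a,b\}.$$
If $A$ is empty we set $w(a,b)=0$. Otherwise we number the elements of $A$ increasingly from $0$ to $|A|-1$, and $w(a,b)$ is the one with number $(\tau_a+\tau_b)\bmod|A|$. This is well defined because $|A|$ divides $m!$. The \emph{nominee} $w(a,b)=w(b,a)$ depends only on the signals of $a$ and $b$.

\begin{Lem}\label{lem:triple}
For distinct active players $a,b,c$, at most one of the equalities $w(b,c)=a$, $w(a,c)=b$, $w(a,b)=c$ holds.
\end{Lem}
\begin{proof}
The first one implies $a\to_c b$ and the second one implies $b\to_c a$. So they are incompatible. The other cases are symmetric.
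\end{proof}

\begin{Lem}\label{lem:rho}
There is a number $\rho>1/n$, depending only on $n$, with the following property. Let $i,a,b,c$ be distinct active players. Fix the signal of $c$, and let the signals of $a$ and $b$ be independent and uniform. Then
$$\PP\big(w(a,b)=i,\ w(b,c)\neq a,\ w(a,c)\neq b\big)\geq\rho .$$
\end{Lem}
\begin{proof}
The sets $N_a(b)$ and $N_b(a)$ are independent uniform $r$-subsets of a set with $d$ elements. They are disjoint with probability $\delta=\binom{d-r}{r}/\binom dr$. Otherwise the nominee is uniform in their intersection. By symmetry,
\begin{equation}\label{eq:base}
\PP\big(w(a,b)=i\big)=\frac{1-\delta}{d}.
\end{equation}
If the signal $s_b$ is fixed, the $r$ elements of $N_b(a)$ are still equally likely to be nominated. Hence
\begin{equation}\label{eq:cond}
\PP\big(w(a,b)=i\mid s_b\big)\leq
\begin{cases}1/r&\text{if } i\to_b a,\\ 0&\text{otherwise.}\end{cases}
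\end{equation}

As the signal of $c$ is fixed, the proof of Lemma~\ref{lem:triple} shows that at most one of the events $w(b,c)=a$ and $w(a,c)=b$ is possible. Exchanging $a$ and $b$ if necessary, we only have to consider $F=\{w(b,c)=a\}$. Inequality \eqref{eq:cond}, applied to the pair $b,c$ with $s_c$ fixed, gives $\PP(F)\leq1/r$.

The event $F$ is determined by $\tau_b$ and by the set $N=N_b(c)$, and it implies $a\in N$. Condition on $\tau_b$ and on a value of $N$ containing $a$. At the table of $b$, the players of $N$ are seated uniformly in the block of $r$ seats before $c$. Independently, the $d-r\geq r$ players outside $N\cup\{b,c\}$ are seated uniformly in the remaining seats. There are two cases.
\begin{itemize}
\item[-] If $i\in N$, then $i\to_b a$ with probability $1/2$.
\item[-] If $i\notin N$, suppose that $a$ has the $k$-th seat of the block. Then $r-k+1$ of the $r$ seats before $a$ lie outside the block, and none of them is the seat of $c$. Averaging over $k$, we get $i\to_b a$ with probability
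$$\kappa=\frac{r+1}{2(d-r)}.$$
\end{itemize}
Since $d-r\leq r+1$, we have $\kappa\geq1/2$. Thus $\PP(F,\ i\to_b a)\leq\kappa/r$, and \eqref{eq:cond} gives $\PP\big(F,\ w(a,b)=i\big)\leq\kappa/r^2$. By \eqref{eq:base} we can take
$$\rho=\frac{1-\delta}{d}-\frac{\kappa}{r^2}.$$

It remains to check that $\rho>1/n$. Since $n-d=3$, this is equivalent to
\begin{equation}\label{eq:check}
\frac{dn\kappa}{r^2}+n\delta<3 .
\end{equation}
If $d=2r$, the two terms on the left are
$$2+\frac5r+\frac3{r^2}\qquad\text{and}\qquad (2r+3)\Big/\binom{2r}{r}.$$
If $d=2r+1$, they are
$$2+\frac5r+\frac2{r^2}\qquad\text{and}\qquad (2r+4)(r+1)\Big/\binom{2r+1}{r}.$$
For $r\geq6$ the first term is at most $35/12$. For $r=6$ the second term is $15/924$ or $112/1716$, which is less than $1/12$. When $r\geq6$ increases by one, its numerator is multiplied by less than $2$ and its denominator by more than $3$. So it stays below $1/12$, and \eqref{eq:check} follows.
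\end{proof}

\subsection{Territories}
We use Section~\ref{sec:signals} with the sets $\Sigma_1,\dots,\Sigma_m$ above. Given the reports, each $w(a,b)$ becomes a step function on $X$. Rank the active players by decreasing level, breaking ties by their indices.

\begin{Def}
Let $i$ be active, and let $a,b,c$ be, in this order, the first three active players other than $i$. We set $t_i=\ell_b$. The \emph{territory} of $i$ is the piece
$$Z_i=\big\{w(a,b)=i,\ w(b,c)\neq a,\ w(a,c)\neq b\big\}\subset X.$$
\end{Def}

Both $t_i$ and $Z_i$ depend only on the levels of the active players other than $i$.

\begin{Lem}\label{lem:disjoint}
The territories are pairwise disjoint.
\end{Lem}
\begin{proof}
Let $\alpha,\beta,\gamma$ be the first three active players. We have
$$Z_\alpha\subset\{w(\beta,\gamma)=\alpha\},\quad Z_\beta\subset\{w(\alpha,\gamma)=\beta\},\quad Z_\gamma\subset\{w(\alpha,\beta)=\gamma\}.$$
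These three territories are pairwise disjoint by Lemma~\ref{lem:triple}. For $i\notin\{\alpha,\beta\}$ we have $Z_i\subset\{w(\alpha,\beta)=i\}$, so these territories are pairwise disjoint too. Finally, for $i\notin\{\alpha,\beta,\gamma\}$ we have $(a,b,c)=(\alpha,\beta,\gamma)$. The last two conditions defining $Z_i$ then exclude $Z_\alpha$ and $Z_\beta$.
\end{proof}

\begin{Lem}\label{lem:density}
For each active player $i$ and each cell $C\in\mathcal P_{t_i-1}$, there is a rational number $p_{i,C}\geq\rho$ such that
$$\mu(Z_i\cap C)=p_{i,C}\,\mu(C)\quad\text{for all }\mu\in\DD\text{ of level at most }t_i.$$
It depends only on $i$, on $C$ and on the levels of the other active players.
\end{Lem}
\begin{proof}
Let $\mu$ have level at most $t_i$, with $\mu(C)>0$, and condition on $C$. Since $\ell_a\geq\ell_b=t_i$, Lemma~\ref{lem:dice} shows that $s_a$ and $s_b$ are independent and uniform. If $\ell_c<t_i$, then $s_c$ is constant on $C$. If $\ell_c=t_i$, then $s_c$ is uniform and independent of $(s_a,s_b)$. In both cases the law of $(s_a,s_b,s_c)$ has rational weights and does not depend on $\mu$. Let $p_{i,C}$ be the probability, for this law, of the event defining $Z_i$. It is at least $\rho$ by Lemma~\ref{lem:rho}. When $\mu(C)=0$ the equality is trivial.
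\end{proof}

\subsection{The mechanism}
The territories are slightly too large, so we trim them. The mechanism has a rational parameter $v$ with $0<v\leq\rho$.

\medskip
\noindent\texttt{AllButThree}\\
\textsf{Inputs:} $(\mu_1,\dots,\mu_n)\in\DD^n$.\\
\textsf{Output:} A division of $X$.
\begin{enumerate}
\item Compute the levels, signals and territories of the active players.
\item\label{step:trim} For each active $i$ and each $C\in\mathcal P_{t_i-1}$, take a piece $Y_{i,C}\subset Z_i\cap C$ with
$$\mu(Y_{i,C})=\frac{v}{p_{i,C}}\,\mu(Z_i\cap C)\quad\text{for all }\mu\in W_{t_i}.$$
\item Give $X_i=\bigsqcup_C Y_{i,C}$ to each active player $i$.
\item Give the rest of the cake to the $n$-th player.
\end{enumerate}

The pieces of Step~\ref{step:trim} exist by Lemma~\ref{lem:split}. We fix their choice in advance, for each $i$ and each list of levels of the other active players.

\begin{Prop}\label{prop:three}
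The mechanism \texttt{AllButThree} is impartial. Let $\mu\in\DD$, and suppose that at least three active players have level at least that of $\mu$. Then $\mu(X_i)=v$ for every active $i$, and $\mu(X_n)=1-(n-1)v$.
\end{Prop}
\begin{proof}
The output is a division by Lemma~\ref{lem:disjoint}. The piece of an active player depends only on the levels of the other active players, and the $n$-th report is not used. So the mechanism is impartial.

Let $i$ be active. At least two active players other than $i$ have level at least that of $\mu$. Hence the level of $\mu$ is at most $t_i$. By Lemma~\ref{lem:density}, $\mu(Y_{i,C})=v\mu(C)$ for every $C$. Summing over $C$ gives $\mu(X_i)=v$, and the value of $X_n$ follows.
\end{proof}

Take $v=1/n$. Suppose that the $j$-th player, active or not, is $3$-covered. Then at least four players, counting $j$, have level at least $\ell_j$, and at least three of them are active. Thus the division is perfect for $j$. With Lemma~\ref{lem:covered}, this completes the proof of Theorem~\ref{thm:main}.

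\begin{Rem}\label{rem:sym}
Let $k=2$ for \texttt{AllButTwo}, and $k=3$ for \texttt{AllButThree} with $v=1/n$. Being $k$-covered does not depend on the order of the players. A $k$-covered player therefore gets the same value in every order, as symmetry requires. Two players with the same measure are either both $k$-covered or both not, and any $k+1$ players with the same measure are $k$-covered. In particular, \texttt{AllButTwo} treats equal players equally, except for at most one pair. By Theorem~\ref{thm:lower}, no impartial mechanism on $\QQ$ avoids this exception.
\end{Rem}

\subsection{Arbitrary densities}
\begin{proof}[Proof of Theorem~\ref{thm:dens}]
Let $\eta>0$. Step functions with rational breakpoints are dense in $L^1$. So for each probability measure $\mu$ with a density we can fix $\mu'\in\QQ$ such that $|\mu(Y)-\mu'(Y)|\leq\eta$ for all pieces $Y$. Applying an impartial mechanism to $(\mu_1',\dots,\mu_n')$ gives an impartial mechanism. The second part follows from Theorem~\ref{thm:main} with $\eta=\varepsilon$.

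For the first part, choose a rational $\eta>0$ with $\eta\leq\varepsilon/n$ and $1/n+\eta\leq\rho$. Use \texttt{AllButThree} with $v=1/n+\eta$. Let $j$ be one of the $n-3$ active players who are not among the first two. Proposition~\ref{prop:three} applies to $\mu_j'$ and gives
$$\frac1n\leq\mu_j(X_i)\leq\frac1n+2\eta\quad\text{for }i<n,\qquad\Big|\mu_j(X_n)-\frac1n\Big|\leq n\eta .$$
So $\mu_j(X_j)\geq1/n$ and the division is $\varepsilon$-perfect for $j$.
\end{proof}

\begin{Rem}
One cannot take $\varepsilon=0$ with a measurable impartial mechanism. Let $\mu_i$ be uniform on $[0,y_i]$, and suppose that the values $\mu_i(X_i)$ are measurable functions of $(y_1,\dots,y_n)$. When the other reports are fixed, so is $X_i$. The length of $X_i\cap[0,y]$ minus $y/n$ is piecewise linear in $y$ with nonzero slopes, so it has finitely many zeros. By Fubini's theorem, for almost all $(y_1,\dots,y_n)$ nobody gets exactly $1/n$.
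\end{Rem}

\section{The exceptions cannot be avoided}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. We denote by $\lambda$ the Lebesgue measure, and by $\lambda_Y$ the uniform probability measure on a piece $Y$. A \emph{rational interval} has rational endpoints and positive length. Every piece of positive length contains one.

\subsection{Truthful mechanisms}
\begin{proof}[Proof of Theorem~\ref{thm:lower}, part (1)]
Suppose that, for all reports, at most one player gets a value different from $1/n$. Let players $3,\dots,n$ report $\lambda$ throughout. We only write the first two reports.

At $(\lambda,\lambda)$ the values add up to $1$, so they all equal $1/n$. Let $I$ be a rational interval inside the piece of player~2, and set $g=\lambda_{X\setminus I}$. Let $h\in\QQ$ be any measure whose density is positive on $I$ and zero elsewhere.

At $(\lambda,h)$, player~2 gets the value $1$, since reporting $\lambda$ would give this value. So the piece of player~2 contains $I$, and player~1 gets a piece of length exactly $1/n$ outside $I$. For $g$, this piece is worth more than $1/n$. By truthfulness, player~1 gets more than $1/n$ at $(g,h)$. Consequently, for every such $h$, player~2 gets exactly $1/n$ at $(g,h)$.

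Let $Y$ be the piece of player~2 at $(g,\lambda_I)$. As $\lambda_I(Y)=1/n$, there is a rational interval $J\subset Y\cap I$. Take $h=(\lambda_I+\lambda_J)/2$. At $(g,h)$, player~2 gets $1/n$ by telling the truth. Reporting $\lambda_I$ gives $h(Y)=(1/n+1)/2>1/n$, a contradiction.
\end{proof}

\subsection{Impartial mechanisms}
From now on the mechanism is impartial. We denote by $X_1^0,\dots,X_n^0$ the pieces obtained when everybody reports $\lambda$. For $i\neq j$, let $X_i^j(g)$ be the piece of $i$ when $j$ reports $g$ and the players other than $i,j$ report $\lambda$. The report of $i$ does not matter. Letting $j$ report $g$ and $i$ report $h$, we see that
\begin{equation}\label{eq:terr}
X_i^j(g)\cap X_j^i(h)=\emptyset\quad\text{for all }g,h.
\end{equation}
For a set $S$ of players, $R(S,g)$ denotes the list in which the players of $S$ report $g$ and the others report $\lambda$.

\begin{proof}[Proof of part (2)]
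Let $n\geq3$, and suppose that the division is always perfect for all but at most two players. We show that $n$ is even.

Choose a player $a$ and a rational interval $I$ disjoint from $X_a^0$. Consider the players $i\neq a$ one after the other. If $X_i^a(g)\cap I$ has positive length for some $g$, replace $I$ by a rational interval inside this intersection. By \eqref{eq:terr}, the new interval misses $X_a^i(h)$ for all $h$. At the end, set $g=\lambda_I$. For each $i\neq a$, at least one of the numbers $g\big(X_i^a(g)\big)$ and $g\big(X_a^i(g)\big)$ is zero.

If $|S|=3$, the division at $R(S,g)$ is perfect for some player of $S$. So every piece has $g$-value $1/n$. By impartiality, at $R(\{a,i\},g)$ the piece of each player other than $a,i$ has $g$-value $1/n$. Hence
$$g\big(X_i^a(g)\big)+g\big(X_a^i(g)\big)=\frac2n,$$
and $g\big(X_i^a(g)\big)\in\{0,2/n\}$. At $R(\{a\},g)$ the piece of $a$ is $X_a^0$, which has $g$-value $0$. Therefore $\sum_{i\neq a}g\big(X_i^a(g)\big)=1$, and $n/2$ is an integer.
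\end{proof}

\begin{proof}[Proof of part (3)]
If only one of the pieces $X_i^0$ has positive length, then $n-1\geq2$ players get the value $0$. Otherwise choose $i\neq j$ and rational intervals $I\subset X_i^0$ and $J\subset X_j^0$. Let $i$ report $\lambda_J$, let $j$ report $\lambda_I$, and let the others report $\lambda$. By \eqref{eq:terr}, the piece of $i$ misses $X_j^i(\lambda)=X_j^0$, so $i$ gets the value $0$. The same holds for $j$.
\end{proof}

\begin{proof}[Proof of part (4)]
Suppose that the mechanism is aristotelian. Then $X_1^0$ has length $1/n$. Let $g$ be uniform on a rational interval inside $X_1^0$. For $S\neq\emptyset$, let $v_S$ be the common value obtained by the players of $S$ at $R(S,g)$. By impartiality, the piece of a player $i\notin S$ has $g$-value $v_{S\cup\{i\}}$. So
$$|S|\,v_S+\sum_{i\notin S}v_{S\cup\{i\}}=1 .$$
Downward induction on $|S|$ gives $v_S=1/n$ for all nonempty $S$. But $v_{\{1\}}=g(X_1^0)=1$, a contradiction.
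\end{proof}

\section{Conclusion}\label{sec:conclusion}
For piecewise constant densities with rational breakpoints and $n\geq15$, the equality of treatment sought in \cite{Cheze} is compatible with truthfulness and determinism for all the players but three. Several questions remain.

When $n$ is even and not a power of two, are two exceptions enough? When $n\geq5$ is odd, can a truthful mechanism which is not impartial have only two? Our constructions also leave open most values $n<15$.

We have not decided whether, for some $n\geq3$, a truthful mechanism on $\QQ$ can be proportional for \emph{all} the players, nor whether it can be fully aristotelian or symmetric. By Theorem~\ref{thm:lower} such a mechanism cannot be impartial. By Theorem~\ref{thm:main}, for $n\geq15$, an impossibility proof cannot force more than three players below their proportional share.

Finally, our mechanisms receive the measures directly and are not Robertson--Webb protocols. Their number of cuts grows with the finest report, and we have not tried to make it small. Can the same guarantees be obtained with a number of cuts polynomial in $n$ and in the size of the reports?

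\end{document}
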